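\documentclass[]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{Problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}}

\begin{document}
\title{Convergence Rates of Cooperative Control Dynamics via a Young Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Datar, Hespe and Werner that one linear matrix inequality, of the size of a single agent, certifies an exponential convergence rate for a gradient-driven formation of any size.
The main step is the hard $\alpha$-integral quadratic constraint for general non-causal Zames-Falb multipliers.
It is obtained by integrating one Young-type inequality over a square, and that inequality is the discriminant condition for two tangent parabolas.
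Adding up the dissipation inequalities of the agents then gives the theorem.
The proof is self-contained and uses no shifted or extended signals and no network-sized matrix inequality.
\end{abstract}

\begin{IEEEkeywords}
cooperative control, Zames-Falb multipliers, exponential stability, LMIs
\end{IEEEkeywords}

\section{Introduction}
Vehicles that keep a formation while searching for the minimum of a scalar field can be modeled as identical linear systems coupled through the gradient of one function $f$.
The field and the communication graph are uncertain, so only bounds on the curvature of $f$ are available.
Integral quadratic constraints (IQCs) \cite{MR} turn such bounds into a test in the form of a linear matrix inequality (LMI).
Datar, Hespe and Werner \cite[Theorem 10]{DHW} obtained a test that certifies a convergence rate $\alpha$ and does not grow with the number of vehicles.
It rests on a finite-horizon (\textit{hard}), exponentially weighted IQC for non-causal Zames-Falb (ZF) multipliers \cite[Theorem 5]{DHW}.
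The purpose of this paper is a simpler proof of these two theorems.
The separate flocking result of \cite{DHW} is not considered.

\subsection{Related Work and Contributions}
The positivity property of ZF multipliers goes back to \cite{ZF,WB}.
Exponentially weighted versions are given in \cite{LRP,HS} for causal multipliers and in \cite{Freeman} for non-causal ones.
Dissipativity proofs are developed in \cite{Scherer22} and, with exponential weights and a terminal cost, in \cite{Scherer23}.
Recent discrete-time derivations appear in \cite[Appendix A]{Miller}, \cite[Lemma 4.4]{DREAM} and \cite[Lemma D.4]{PT}; the last two concern finitely many lags.
The texts of \cite{Freeman,Scherer23} were not available to us at the time of writing, so our step-by-step comparison is with \cite{DHW}.

The proof in \cite{DHW}, which builds on \cite{LRP,Scherer22}, works one lag $\tau$ at a time.
It imports three convexity inequalities, derives two lower bounds from them, and mixes these with the weight $\min\{1,e^{-2\alpha\tau}\}$.
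The signals are extended by zero so that the result telescopes.
The causal and anti-causal terms are then rewritten separately as integrals over $\tau$.
Finally, a theorem of \cite{HS} is applied to an LMI for the whole network, which is related to the single-agent LMI by commutation matrices.

The closest precedent for our argument is \cite[Section 2.2]{VSL}.
There, unweighted discrete-time multipliers for a monotone nonlinearity arise by summing convexity inequalities over all pairs of sample points.
Our other ingredients are also known.
Lemma~\ref{lem:young} is a symmetric form of the interpolation inequality of \cite[Theorem 2.1.5]{Nesterov} and \cite{THG}, and comparing quadratic bounds is the classical way to prove it.
It can be read as a Fenchel-Young inequality, and its function $b$ is the storage function used in \cite{LRP,SE,DHW}.
The integration step is Schur's test \cite{Schur} with this inequality in place of the arithmetic-geometric mean inequality.

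Our contribution is the proof, which is shorter in three places:
\begin{enumerate}
\item One inequality, proved directly from the curvature bounds in Lemma~\ref{lem:young}, carries all the information on $f$.
\item Its right-hand side is a sum of two non-negative terms, one for each time instant. Each term can be given its own exponential weight, so the full non-causal IQC in Theorem~\ref{thm:iqc} follows from one integration. The lag-wise lemma \cite[Lemma 13]{DHW} is not needed.
\item Theorem~\ref{thm:main} is proved by summing over the agents, which removes the network LMI and its decomposition \cite[Lemma 9]{DHW}. The required equilibrium comes from a dimension count in Lemma~\ref{lem:eq}.
\end{enumerate}

\section{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$.
The symbols $\succ$ and $\preceq$ refer to definiteness, and $\mathrm{cond}(X)$ is the condition number of $X\succ0$.
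We abbreviate $X\otimes I_d$ by $X_{(d)}$.
A list $(x_1,\dots,x_N)$ is a stacked column vector, and dropping the agent index means stacking over all agents.
For $0<m\le L$, the class $\mathcal S(m,L)$ consists of the continuously differentiable $f:\R^n\to\R$ with
\begin{equation}\label{eq:class}
\begin{split}
m\|x-x'\|^2&\le(\nabla f(x)-\nabla f(x'))^T(x-x')\\
&\le L\|x-x'\|^2
\end{split}
\end{equation}
for all $x,x'$.
Such an $f$ has a unique minimizer $y_*$.
A signal is in $\mathcal L_{2e}$ if it is square-integrable on every interval $[0,T]$.

\section{Problem Setup}
We use the model of \cite{DHW}.
Each of $N$ agents in $\R^d$ is a vehicle with closed-loop matrices $A,B_q,B_p,C$, driven by a second-order reference generator with gains $k_p,k_d$.
Agent $i$ has state $\eta_i$, force input $u_i$ and position $y_i$, and obeys
\begin{equation}\label{eq:agent}
\dot\eta_i=A_G\eta_i+B_Gu_i,\qquad y_i=C_G\eta_i,
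\end{equation}
where $C_G=\begin{bmatrix}C&0&0\end{bmatrix}$ and
\begin{equation*}
A_G=\begin{bmatrix}A&B_q&B_p\\0&0&I_d\\0&0&-k_dI_d\end{bmatrix},\qquad
B_G=\begin{bmatrix}0\\0\\-k_pI_d\end{bmatrix}.
\end{equation*}
The agents are coupled by
\begin{equation}\label{eq:loop}
u=\nabla f(y),\qquad f:\R^{Nd}\to\R.
\end{equation}
In formation control, the data are a graph $\mathcal G$ with Laplacian $\mathcal L$, a formation reference $r$, a field $\psi$ and a set $\mathcal V_l$ of agents that measure $\nabla\psi$. They determine
\begin{equation*}
f(y)=\tfrac12(y-r)^T\mathcal L_{(d)}(y-r)+\sum_{i\in\mathcal V_l}\psi(y_i).
\end{equation*}
The uncertainty set $\mathbf\Delta_{m,L}$ of \cite{DHW} collects the triples $(\mathcal G,\mathcal V_l,\psi)$ for which this $f$ lies in $\mathcal S(m,L)$.
We use no other property of $f$.

\begin{Problem}\label{prob}
Certify, by a condition that does not involve $N$, that $y$ converges to $y_*$ with rate $\alpha$ under \eqref{eq:agent} and \eqref{eq:loop}, for every $f\in\mathcal S(m,L)$ and every initial state.
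\end{Problem}

\section{Analysis: Formation Control (Problem \ref{prob})}
Section~\ref{sec:convex} states the inequality for $f$.
Section~\ref{sec:robust} derives the IQC and the convergence rate from it.

\subsection{A Young Inequality for $f$}\label{sec:convex}
For $f\in\mathcal S(m,L)$ and $x\in\R^n$, let
\begin{equation*}
\pp(x)=\nabla f(x+y_*)-mx,\quad \qq(x)=Lx-\nabla f(x+y_*).
\end{equation*}

\begin{lemma}\label{lem:young}
There are continuous $a,b:\R^n\to[0,\infty)$ with
\begin{equation}\label{eq:young}
\pp(x)^T\qq(x')\le a(x)+b(x')\qquad\forall x,x'\in\R^n,
\end{equation}
and equality holds when $x=x'$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The lemma expresses that the tangent parabola of curvature $m$ at one point lies below the tangent parabola of curvature $L$ at any other.
As an illustration, $f(x)=\frac{m+L}{4}\|x\|^2$ gives $\pp=\qq$ and $a=b=\frac12\|\pp\|^2$, so that \eqref{eq:young} is the usual Young inequality.

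\subsection{Robust Analysis}\label{sec:robust}
Let $h:\R\to\R$ be integrable and let $H\in\R$ satisfy
\begin{equation}\label{eq:h}
h\ge0,\qquad\int_{-\infty}^\infty h(t)\,dt\le H.
\end{equation}
For the deviation $\tilde y=y-y_*$, define $p(t)=\pp(\tilde y(t))$, $q(t)=\qq(\tilde y(t))$ and
\begin{equation}\label{eq:w}
\begin{split}
w_1(t)&=\int_0^te^{-2\alpha(t-s)}h(t-s)q(s)\,ds,\\
w_2(t)&=\int_0^te^{-2\alpha(t-s)}h(s-t)p(s)\,ds.
\end{split}
\end{equation}

\begin{theorem}[{\cite[Theorem 5]{DHW}}]\label{thm:iqc}
Let $f\in\mathcal S(m,L)$, $\tilde y\in\mathcal L_{2e}$ and $\alpha\ge0$, and assume \eqref{eq:h}. Then, for every $T\ge0$,
\begin{equation}\label{eq:iqc}
\int_0^Te^{2\alpha t}\left(Hp^Tq-p^Tw_1-q^Tw_2\right)dt\ge0.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The idea is that the terms with $w_1$ and $w_2$ are the two triangular halves of one integral over $[0,T]^2$, whose integrand is bounded by \eqref{eq:young}.

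To state the LMI, fix an order $\nu\ge1$ and a pole $\lambda<0$.
Let $A_\nu\in\R^{\nu\times\nu}$ have $\lambda$ on the diagonal, ones on the first subdiagonal and zeros elsewhere, and let $B_\nu=(1,0,\dots,0)$.
Row vectors $P_1,P_3\in\R^{1\times\nu}$ define the kernel
\begin{equation}\label{eq:hpar}
h(t)=\begin{cases}P_1e^{-A_\nu t}B_\nu,&t<0,\\P_3e^{A_\nu t}B_\nu,&t\ge0.\end{cases}
\end{equation}
Let $\mathbb P$ be the set of all matrices
\begin{equation*}
P=\begin{bmatrix}0&M\\M^T&0\end{bmatrix},\qquad
M=\begin{bmatrix}H&-P_3\\-P_1^T&0\end{bmatrix},
\end{equation*}
for which this kernel satisfies \eqref{eq:h}.
In \cite{DHW}, condition \eqref{eq:h} is enforced through auxiliary LMIs.
Appendix~\ref{app:par} checks that these describe a subset of $\mathbb P$.

Now attach a filter to one agent. With $A_\nu^\alpha=A_\nu-2\alpha I$, consider
\begin{equation}\label{eq:aug}
\begin{aligned}
\dot{\tilde\eta}_i&=A_G\tilde\eta_i+B_Gu_i,\\
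\dot\chi_i&=A^\alpha_{\nu(d)}\chi_i+B_{\nu(d)}p_i,&p_i&=u_i-mC_G\tilde\eta_i,\\
\dot\zeta_i&=A^\alpha_{\nu(d)}\zeta_i+B_{\nu(d)}q_i,&q_i&=LC_G\tilde\eta_i-u_i.
\end{aligned}
\end{equation}
In terms of $\xi_i=(\tilde\eta_i,\chi_i,\zeta_i)$ and $z_i=(p_i,\chi_i,q_i,\zeta_i)$, write this system as
\begin{equation*}
\dot\xi_i=\mathcal A_0\xi_i+\mathcal B_0u_i,\qquad z_i=\mathcal C_0\xi_i+\mathcal D_0u_i.
\end{equation*}
These are the single-agent matrices of \cite{DHW}, and the test is
\begin{multline}\label{eq:lmi}
\begin{bmatrix}\mathcal A_0^T\mathcal X_0+\mathcal X_0\mathcal A_0+2\alpha\mathcal X_0&\mathcal X_0\mathcal B_0\\\mathcal B_0^T\mathcal X_0&0\end{bmatrix}\\
+\begin{bmatrix}\mathcal C_0^T\\\mathcal D_0^T\end{bmatrix}P_{(d)}\begin{bmatrix}\mathcal C_0&\mathcal D_0\end{bmatrix}\preceq0.
\end{multline}
No tracking property of the vehicle has been assumed.
The next lemma shows that the test itself allows an agent to rest at any position (compare the detectability argument in \cite[Theorem 2.1]{SE}).

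\begin{lemma}\label{lem:eq}
If \eqref{eq:lmi} holds with $\alpha>0$ and $\mathcal X_0\succ0$, then $C_G$ maps $\ker A_G$ onto $\R^d$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{theorem}[{\cite[Theorem 10]{DHW}}]\label{thm:main}
Let $\alpha>0$ and suppose that \eqref{eq:lmi} holds for some $\mathcal X_0\succ0$ and $P\in\mathbb P$.
Let $N$ be arbitrary and let $f\in\mathcal S(m,L)$, as is the case for every $(\mathcal G,\mathcal V_l,\psi)\in\mathbf\Delta_{m,L}$.
Then every solution of \eqref{eq:agent} and \eqref{eq:loop} is bounded and satisfies, for some $\kappa\ge0$,
\begin{equation*}
\|y(t)-y_*\|\le\kappa e^{-\alpha t}\qquad\forall t\ge0.
\end{equation*}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:eq}, choose $\eta_{*i}\in\ker A_G$ with $C_G\eta_{*i}=y_{*i}$.
Put $\tilde\eta_i=\eta_i-\eta_{*i}$ and start the filters at $\chi_i(0)=\zeta_i(0)=0$.
Then \eqref{eq:aug} holds, and $p_i,q_i$ are the blocks of the signals $p,q$ in Theorem~\ref{thm:iqc}.
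By variation of constants and \eqref{eq:hpar}, the blocks of $w_1$ and $w_2$ are $P_{3(d)}\zeta_i$ and $P_{1(d)}\chi_i$.

Evaluate the quadratic form \eqref{eq:lmi} at $(\xi_i,u_i)$ and sum over $i$.
For $V=\sum_i\xi_i^T\mathcal X_0\xi_i$, this gives
\begin{align*}
\dot V+2\alpha V&\le-\sum_iz_i^TP_{(d)}z_i\\
&=-2\left(Hp^Tq-p^Tw_1-q^Tw_2\right).
\end{align*}
Multiply by $e^{2\alpha t}$ and integrate over $[0,T]$.
Theorem~\ref{thm:iqc} yields $e^{2\alpha T}V(T)\le V(0)$, and hence
\begin{equation*}
\|\eta(T)-\eta_*\|\le\sqrt{\mathrm{cond}(\mathcal X_0)}\,\|\eta(0)-\eta_*\|\,e^{-\alpha T}.
\end{equation*}
This bound excludes finite escape, so it holds for all $T\ge0$.
The claim follows from $y_i-y_{*i}=C_G\tilde\eta_i$.
\end{proof}

At the endpoint $\alpha=0$, the estimate only asserts boundedness.
We record this case for completeness.

\begin{corollary}\label{cor:zero}
Theorem~\ref{thm:main} also holds for $\alpha=0$.
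\end{corollary}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{remark}
After its states are reordered, the whole network is one agent of the form \eqref{eq:agent} in $\R^{Nd}$.
The test with a network-sized LMI \cite[Theorem 7]{DHW} is therefore the case $N=1$ of Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}
The summation only requires the agents to share the filter and the matrix $P$.
They may have different, bounded, parameter-varying matrices, each agent satisfying \eqref{eq:lmi} for all parameter values with its own constant $\mathcal X_0$ (compare \cite{DGW}).
In that case, a parameter-independent rest state $\eta_{*i}$ must be assumed in place of Lemma~\ref{lem:eq}.
\end{remark}

\section{Conclusions}
The hard non-causal ZF $\alpha$-IQC is a Young inequality integrated over a square.
Causal and anti-causal multipliers need no separate treatment, and the exponential weight enters only through its monotonicity.
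The convergence certificate of \cite{DHW} then follows by adding one dissipation inequality per agent, which also explains why it is independent of the network size.

\appendix
\subsection{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:young}]
Translate so that $y_*=0$ and $f(0)=0$, and put $c=L-m$.
Integrating \eqref{eq:class} along the segment from $x$ to $z$ shows that $f(z)-f(x)-\nabla f(x)^T(z-x)$ lies between $\frac m2\|z-x\|^2$ and $\frac L2\|z-x\|^2$.
Expanded in $z$, the lower bound at $x$ and the upper bound at $x'$ read
\begin{align*}
f(z)&\ge\tfrac m2\|z\|^2+\pp(x)^Tz-\varphi(x),\\
f(z)&\le\tfrac L2\|z\|^2-\qq(x')^Tz+\gamma(x'),
\end{align*}
where
\begin{align*}
\varphi(x)&=\nabla f(x)^Tx-f(x)-\tfrac m2\|x\|^2,\\
\gamma(x)&=\tfrac c2\|x\|^2-\varphi(x).
\end{align*}
With $v=\pp(x)+\qq(x')$, subtraction gives
\begin{equation*}
\tfrac c2\|z\|^2-v^Tz+\varphi(x)+\gamma(x')\ge0\qquad\forall z\in\R^n.
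\end{equation*}
The discriminant condition for this quadratic is
\begin{equation}\label{eq:disc}
\tfrac12\|\pp(x)+\qq(x')\|^2\le c\,\varphi(x)+c\,\gamma(x')
\end{equation}
(take $z=v/c$ if $c>0$; if $c=0$, then $v$ must vanish).
For $x=x'$ we have $v=cx$, and both sides equal $\frac12c^2\|x\|^2$.
Expanding the square in \eqref{eq:disc} gives \eqref{eq:young} and its equality case, with the continuous functions
\begin{equation*}
a=c\,\varphi-\tfrac12\|\pp\|^2,\qquad b=c\,\gamma-\tfrac12\|\qq\|^2.
\end{equation*}
Finally, $\pp,\qq,a,b$ all vanish at $0$.
Setting $x'=0$ in \eqref{eq:young} gives $a\ge0$, and setting $x=0$ gives $b\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iqc}]
Write $a_t=a(\tilde y(t))$ and $b_t=b(\tilde y(t))$.
These are non-negative and $\alpha\ge0$, so Lemma~\ref{lem:young} gives
\begin{equation*}
e^{2\alpha\min\{t,s\}}p(t)^Tq(s)\le e^{2\alpha t}a_t+e^{2\alpha s}b_s.
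\end{equation*}
Multiply by $h(t-s)\ge0$ and integrate over $[0,T]^2$.
By \eqref{eq:w}, the triangles $s<t$ and $t<s$ contribute
\begin{equation*}
\int_0^Te^{2\alpha t}p(t)^Tw_1(t)\,dt+\int_0^Te^{2\alpha s}q(s)^Tw_2(s)\,ds
\end{equation*}
on the left.
On the right, integrate the first term in $s$ and the second in $t$.
By \eqref{eq:h} and the equality case of Lemma~\ref{lem:young}, the result is at most
\begin{equation*}
H\int_0^Te^{2\alpha t}(a_t+b_t)\,dt=H\int_0^Te^{2\alpha t}p(t)^Tq(t)\,dt.
\end{equation*}
This is \eqref{eq:iqc}.
All integrals converge absolutely, because $h$ is integrable and $a_t$, $b_t$, $\|p(t)\|^2$, $\|q(t)\|^2$ are each at most
$\|p(t)\|^2+2(a_t+b_t)+\|q(t)\|^2=(L-m)^2\|\tilde y(t)\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
The last block row of $A_G$ is a multiple of the middle one, so $\dim\ker A_G\ge d$.
It therefore suffices to show that $C_G$ is injective on $\ker A_G$.
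If $A_G\eta=0$ and $C_G\eta=0$, then $\xi=(\eta,0,0)$ satisfies $\mathcal A_0\xi=0$ and $\mathcal C_0\xi=0$.
Evaluating \eqref{eq:lmi} at $(\xi,0)$ gives $2\alpha\,\xi^T\mathcal X_0\xi\le0$, so $\eta=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
The proof of Theorem~\ref{thm:main} uses $\alpha>0$ only to find $\eta_*$.
If $k_p=0$, the solutions do not depend on $f$.
Their boundedness then follows by taking $f(y)=\frac m2\|y\|^2$ and $\eta_*=0$.

For $k_p\ne0$, we show that $C_G$ still maps $\ker A_G$ onto $\R^d$.
Let $\mathcal N=\ker A_G\cap\ker C_G$ and $\mathcal N'=\ker A_G^T\cap\ker B_G^T$.
For $\eta\in\mathcal N$ and $\xi=(\eta,0,0)$, the semi-definite form \eqref{eq:lmi} vanishes at $(\xi,0)$.
Its matrix thus annihilates this vector, which means $\mathcal A_0^T\mathcal X_0\xi=0$ and $\mathcal B_0^T\mathcal X_0\xi=0$.
Since $\mathcal A_0$ is block lower triangular and $A_\nu$ is invertible, it follows that $\mathcal X_0\xi=(\ell,0,0)$ with $\ell\in\mathcal N'$.
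Hence $\dim\mathcal N\le\dim\mathcal N'$.

For each $e\in\R^d$, the vector $(0,k_de,e)$ lies in $\ker A_G^T$, and $B_G^T$ maps it to $-k_pe$.
So $\dim\mathcal N'=\dim\ker A_G-d$.
The image of $\ker A_G$ under $C_G$ therefore has dimension $\dim\ker A_G-\dim\mathcal N\ge d$.
\end{proof}

\subsection{Parameterization of $h$}\label{app:par}
Following \cite{VSK}, condition \eqref{eq:h} is enforced in \cite{DHW} by two constraints.
The first is $H+(P_1+P_3)A_\nu^{-1}B_\nu\ge0$.
This is exactly $\int h\le H$, because $\int_0^\infty e^{A_\nu t}dt=-A_\nu^{-1}$.

For the second, let $(\tilde A,\tilde B,\tilde C,\tilde D)$ be a minimal realization of
\begin{equation}\label{eq:basis}
(s-\lambda)^{1-\nu}\,(1,s,\dots,s^{\nu-1}),
\end{equation}
let $R_\nu=\mathrm{diag}(1/\sqrt{k!})_{k=0}^{\nu-1}$, and put $W=R_\nu\begin{bmatrix}\tilde C&\tilde D\end{bmatrix}$.
For $j\in\{1,3\}$, the constraint asks for a symmetric $\mathcal X_j$ with
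\begin{equation*}
\begin{bmatrix}\tilde A^T\mathcal X_j+\mathcal X_j\tilde A&\mathcal X_j\tilde B\\\tilde B^T\mathcal X_j&0\end{bmatrix}
+W^T\mathrm{diag}(P_j)W\succ0.
\end{equation*}
For $t\ge0$, evaluate this Hermitian form at $((\mathrm i\sqrt t\,I-\tilde A)^{-1}\tilde B,\,1)$.
The first matrix contributes zero, which leaves
\begin{equation*}
(t+\lambda^2)^{1-\nu}\sum_{k=0}^{\nu-1}(P_j)_{k+1}\frac{t^k}{k!}>0.
\end{equation*}
The sum equals $e^{-\lambda t}P_je^{A_\nu t}B_\nu$, so $h\ge0$ and $P\in\mathbb P$.
The causal, anti-causal and static variants in \cite{DHW} set $P_1$, $P_3$ or both to zero and are also contained in $\mathbb P$.

\begin{remark}
In \cite{DHW}, the first entry of \eqref{eq:basis} is printed as $1$, without the common denominator.
This is a misprint, since the constraints would then not imply \eqref{eq:h} as asserted there.
For $\nu=2$ and $\lambda=-1$, they would admit $P_1=P_3=\begin{bmatrix}2&-1\end{bmatrix}$ and $H=2$ (take $\tilde A=-1$, $\tilde B=1$, $\mathcal X_j=-2$).
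The resulting kernel $(2-|t|)e^{-|t|}$ changes sign.
Its Fourier transform at frequency $1/\sqrt3$ is $9/4>H$, so \eqref{eq:iqc} would fail for $\alpha=0$, $p=q=\sin(t/\sqrt3)$ and large $T$.
\end{remark}

\end{document}
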